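# A Short Proof of a Self-Excitation Criterion for Discrete-Time Lur'e Systems with Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an asymptotically stable discrete-time linear system with a zero at 1 in feedback with a saturation. Paredes, Islam, Kouba, and Bernstein proved that the output is bounded and nonconvergent if the unsaturated loop has a simple eigenvalue outside the closed unit disk whose mode is excited whenever the output starts in or enters the unsaturated region. This paper derives their theorem from boundedness of the state and two scalar identities, without requiring a simple eigenvalue or a minimal realization. Nonconvergence for almost all initial conditions follows when the unsaturated loop has an eigenvalue outside the closed unit disk and the open-loop and closed-loop matrices are both nonsingular. An example shows that closed-loop nonsingularity, which the original statement for almost all initial conditions omits, cannot be dropped.

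## 1. Introduction

Flutter and thermoacoustic oscillation are instances of self-excitation, in which a system keeps oscillating although its input does not vary; see [1] for a survey. A common model of this behavior is a Lur'e system, that is, linear dynamics in feedback with a memoryless nonlinearity [2]. In discrete time, a model with a delay, a washout filter, and a saturation is studied in [3], and periodic solutions are studied in [4, 5].

The present paper concerns the Lur'e system of Paredes, Islam, Kouba, and Bernstein [6], in which asymptotically stable linear dynamics with a zero at 1 are driven by their own saturated output. The main result of [6], Theorem 4.5, states that the output is bounded and nonconvergent provided that a simple, exponentially growing mode of the unsaturated loop is excited at the beginning of each unsaturated interval. Its proof rests on eleven auxiliary results. These expand the response in a Jordan basis, use observability and a growth estimate for exponential polynomials to detect the growing mode in the output, and exclude nonzero limits case by case.

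The closest subsequent work is [7], which treats piecewise-$C^1$ nonlinearities. There, input-to-state stability is used to pass from a convergent output to a convergent state, whose limit must be the unique equilibrium. Under nonsingularity assumptions, the stable manifold, inverse function, and change of variables theorems then give nonconvergence for almost all initial conditions.

The contribution of the present paper is a proof of [6, Theorem 4.5], in full, that needs none of these tools. The idea is to play both kinds of limit against the boundedness of the *state*. Because of the zero at 1, the output is the first difference of a linear function of the state, and a nonzero limit would make this function grow linearly. A zero limit would keep the loop unsaturated, and a second linear function of the state would then grow geometrically. It is thus never necessary to prove that the state converges or that the growing mode is visible in the output.

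The ingredients are elementary. The bounded-input argument, the choice of the last entry into the unsaturated region, and the countable union of affine subspaces in Theorem 3.2 are taken from [6]. Isolating a mode with a left eigenvector is standard in linear systems theory [8]. The difference identity is the state space form of the washout factor $z-1$, which appears as a separate filter in [3].

A companion result, [6, Theorem 4.6], asserts nonconvergence for almost all initial conditions when there is a simple growing mode and the open-loop matrix is nonsingular. We prove this assertion for all gains except at most one, and we show by example that it can be false at that gain. The corrected statement also follows from [7, Proposition 2.2 and Corollary 3.11], by way of the stable manifold theorem.

The paper is arranged as follows. Section 2 fixes the setting and records the linear algebra. Section 3 proves the main theorem and the result for almost all initial conditions. Section 4 gives the counterexample.

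**Nomenclature.** For a square matrix $M$, the symbols $\operatorname{spec}(M)$, $\operatorname{spr}(M)$, and $\chi_M$ stand for its set of eigenvalues, spectral radius, and characteristic polynomial. A left eigenvector for $\lambda\in\operatorname{spec}(M)$ is a nonzero complex row vector $w$ such that $wM=\lambda w$, and $\mathcal N(w)\triangleq\{x\in\mathbb C^n: wx=0\}$. Finally, $\operatorname{sat}(y)\triangleq\max\{-1,\min\{1,y\}\}$.

## 2. Analysis of the Linear Feedback System

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$, $C\in\mathbb R^{1\times n}$, and $\alpha\in\mathbb R$, and define $G(z)\triangleq C(zI-A)^{-1}B$. Throughout, we assume that

$$
\operatorname{spr}(A)<1,\qquad G(1)=C(I-A)^{-1}B=0. \tag{1}
$$

In [6], it is also assumed that $(A,B,C)$ is minimal and that $G$ has no other zeros on the unit circle. Neither assumption is needed here.

Closing the loop with the linear gain $\alpha$ gives the matrix

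$$
M\triangleq A+\alpha BC.
$$

The hypothesis of [6, Theorem 4.5] is phrased in terms of a subspace $\mathcal X$. The following lemma describes this subspace by one equation.

**Lemma 2.1.** *Let $\lambda$ be a simple eigenvalue of $M$ with left eigenvector $w$, and let $\mathcal X\subset\mathbb C^n$ be the sum of the generalized eigenspaces of the other eigenvalues of $M$. Then $\mathcal X=\mathcal N(w)$.*

**Proof.** If $\mu\ne\lambda$ and $(M-\mu I)^nx=0$, then $(\lambda-\mu)^nwx=0$, and thus $wx=0$. Hence, $\mathcal X\subseteq\mathcal N(w)$, and both subspaces have dimension $n-1$. $\square$

## 3. Analysis of the Lur'e System

For $x_0\in\mathbb R^n$ and all $k\ge0$, the Lur'e system is given by

$$
x_{k+1}=Ax_k+\alpha B\nu_k,\qquad y_k=Cx_k,\qquad \nu_k=\operatorname{sat}(y_k). \tag{2}
$$

Note that $x_{k+1}=Mx_k$ whenever $|y_k|<1$. Call $k\ge0$ an *entry step* if $|y_k|<1$ and either $k=0$ or $|y_{k-1}|\ge1$.

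The following is the main result. Its last sentence is [6, Theorem 4.5], where the condition $|y_k|<1$ is written as $S_k=\mathcal S_2$.

**Theorem 3.1.** *Consider (2) under assumption (1). Let $\lambda\in\operatorname{spec}(M)$ satisfy $|\lambda|>1$, let $w$ be a left eigenvector for $\lambda$, and assume that $wx_k\ne0$ at every entry step $k$. Then $y$ is bounded and does not converge. In particular, this conclusion holds if $\lambda$ is simple and $x_k\notin\mathcal X$ at every entry step $k$.*

**Proof.** Since $\operatorname{spr}(A)<1$, the series $\sum_{i\ge0}\|A^i\|$ converges. Since, in addition, $|\nu_i|\le1$, the state

$$
x_k=A^kx_0+\alpha\sum_{i=0}^{k-1}A^{k-1-i}B\nu_i
$$

is bounded, and thus so is $y$.

Next, define $h\triangleq C(I-A)^{-1}$. Since $hB=G(1)=0$, it follows that $hx_{k+1}=hAx_k$, and thus

$$
y_k=h(I-A)x_k=hx_k-hx_{k+1}. \tag{3}
$$

Hence, the sums $y_0+\cdots+y_{k-1}=hx_0-hx_k$ are bounded. Therefore, $y$ does not converge to a nonzero number.

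Finally, suppose that there exists $k_0\ge0$ such that $|y_k|<1$ for all $k\ge k_0$, and take the smallest such $k_0$. Then $k_0$ is an entry step, and thus $wx_{k_0}\ne0$. Hence,

$$
wx_{k_0+j}=wM^jx_{k_0}=\lambda^jwx_{k_0} \tag{4}
$$

is unbounded in $j$, which contradicts the boundedness of the state. Therefore, $y$ does not converge to zero.

The last statement follows from Lemma 2.1. $\square$

The proof also bounds the size of the oscillation from below. The bounded partial sums imply that $\liminf_{k\to\infty}y_k\le0\le\limsup_{k\to\infty}y_k$, and the third paragraph shows that $|y_k|\ge1$ for infinitely many $k$. Under the assumptions of Theorem 3.1, it thus follows that

$$
\limsup_{k\to\infty}y_k-\liminf_{k\to\infty}y_k\ge1.
$$

The next result gives conditions under which Theorem 3.1 applies to almost every trajectory.

**Theorem 3.2.** *Consider (2) under assumption (1). Assume that $A$ and $M$ are nonsingular and that $\operatorname{spr}(M)>1$. Then, for all $x_0\in\mathbb R^n$ outside a set of Lebesgue measure zero, $y$ is bounded and does not converge.*

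**Proof.** Let $w$ be a left eigenvector for an eigenvalue $\lambda$ of $M$ with $|\lambda|>1$. Each step of (2) applies one of the three invertible affine maps

$$
x\mapsto Mx,\qquad x\mapsto Ax+\alpha B,\qquad x\mapsto Ax-\alpha B.
$$

Let $\mathcal F$ be the countable set of finite compositions of these maps, including the identity. Since $w\ne0$, the set $\mathcal H\triangleq\mathcal N(w)\cap\mathbb R^n$ is a proper subspace of $\mathbb R^n$. Hence, $\bigcup_{F\in\mathcal F}F^{-1}(\mathcal H)$ is a countable union of proper affine subspaces and has measure zero. If $x_0$ lies outside this union, then $wx_k\ne0$ for all $k\ge0$, and Theorem 3.1 applies. $\square$

To see which gains are covered, define the polynomials $D\triangleq\chi_A$ and $N\triangleq DG$. The determinant formula for a rank-one update yields

$$
\chi_M=D(1-\alpha G)=D-\alpha N. \tag{5}
$$

Assume that $A$ is nonsingular. Evaluating (5) at $0$ shows that $M$ is singular if and only if $\alpha G(0)=1$. Hence, Theorem 3.2 gives the conclusion of [6, Theorem 4.6] for all gains except at most one.

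If, in addition, $G$ is not identically zero, then some coefficient of (5) tends to infinity in absolute value as $|\alpha|\to\infty$. On the other hand, $\operatorname{spr}(M)\le1$ implies that every coefficient of $\chi_M$ has absolute value at most $2^n$. In this case, therefore, Theorem 3.2 applies for all sufficiently large $|\alpha|$.

## 4. Numerical Example

The proof of [6, Theorem 4.6] treats the inverse image under $M$ of a proper affine subspace as proper. This step fails when the subspace contains the range of $M$. The following example satisfies every assumption of that theorem, and yet the output converges for a nonempty open set of initial conditions. All computations are exact.

**Example 4.1.** Let $\alpha=1$ and

$$
A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\-\frac16&0&0&1\\-\frac13&0&0&0\end{bmatrix},\qquad
B=\frac1{12}\begin{bmatrix}-15\\15\\-4\\4\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0&0\end{bmatrix}.
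$$

This is the observable canonical realization of $G=N/D$, where

$$
D(z)=z^4+\tfrac16z+\tfrac13,\qquad N(z)=(1-z)\left(\tfrac54z^2+\tfrac13\right).
$$

We first check the assumptions of [6, Theorem 4.6]. If $|z|\ge1$, then $|\frac16z+\frac13|\le\frac12|z|<|z|^4$, and thus $\operatorname{spr}(A)<1$. Since $D(0)\ne0$, $A$ is nonsingular. The roots of $N$ are $1$ and $\pm2\jmath/\sqrt{15}$, of which only $1$ lies on the unit circle. None of them is a root of $D$, since $D(1)=\frac32$ and $\operatorname{Im}D(\jmath\omega)=\omega/6$ for all real $\omega$. Hence, the realization is minimal. Finally, (5) yields

$$
\chi_M(z)=z(z+2)\left(z^2-\tfrac34z+\tfrac14\right), \tag{6}
$$

where the roots of the quadratic factor have absolute value $\frac12$. Thus $\lambda=-2$ is a simple eigenvalue of $M$. Note that $M$ is singular.

Next, let $\mathcal U$ be the set of $x_0\in\mathbb R^4$ such that

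$$
y_0\in(-1,1),\qquad y_1\in(-2,-1),\qquad y_2,y_3\in(1,2).
$$

Since each $y_k$ depends continuously on $x_0$, $\mathcal U$ is open. It is nonempty, since $x_0=[\,0\ \ -\frac32\ \ \frac14\ \ 4\,]^{\rm T}$ yields $(y_0,y_1,y_2,y_3)=(0,-\frac32,\frac32,\frac32)$. We show that $y_k\to0$ for all $x_0\in\mathcal U$.

Eliminating the state from (2) gives, for all $k\ge0$,

$$
y_{k+4}+\tfrac16y_{k+1}+\tfrac13y_k=-\tfrac54\nu_{k+3}+\tfrac54\nu_{k+2}-\tfrac13\nu_{k+1}+\tfrac13\nu_k. \tag{7}
$$

Define

$$
d_k\triangleq y_k-\nu_k,\qquad r_k\triangleq\nu_{k+3}-\tfrac34\nu_{k+2}+\tfrac14\nu_{k+1}+\tfrac16d_k.
$$

Then (7) can be written as

$$
y_{k+4}=\tfrac34\nu_{k+3}-\tfrac14\nu_{k+2}-\tfrac16d_{k+1}-2r_k, \tag{8}
$$

or, equivalently, as $r_{k+1}=-2r_k-d_{k+4}$. In particular,

$$
r_k=0\ \text{ and }\ |y_{k+4}|<1\quad\Longrightarrow\quad r_{k+1}=0. \tag{9}
$$

Now, let $x_0\in\mathcal U$. Then $(\nu_1,\nu_2,\nu_3)=(-1,1,1)$, $d_0=0$, $d_1\in(-1,0)$, and $d_2,d_3\in(0,1)$. Hence, $r_0=1-\frac34-\frac14=0$. Applying (8) and (9) for $k=0,1,2$ yields, in turn,

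$$
\begin{aligned}
y_4&=\tfrac12-\tfrac16d_1\in\left(\tfrac12,\tfrac23\right), & r_1&=0,\\
y_5&=\tfrac34y_4-\tfrac14-\tfrac16d_2\in\left(-\tfrac1{24},\tfrac14\right), & r_2&=0,\\
|y_6|&=\left|\tfrac34y_5-\tfrac14y_4-\tfrac16d_3\right|<\tfrac3{16}+\tfrac16+\tfrac16<1, & r_3&=0.
\end{aligned}
$$

Let $k\ge3$, and assume that $r_k=0$ and $y_{k+1},y_{k+2},y_{k+3}\in(-1,1)$, as is the case for $k=3$. Then (8) becomes

$$
y_{k+4}=\tfrac34y_{k+3}-\tfrac14y_{k+2}. \tag{10}
$$

Hence, $|y_{k+4}|<1$, and (9) implies that $r_{k+1}=0$. By induction, (10) holds for all $k\ge3$. The characteristic polynomial of (10) is the quadratic factor in (6), and thus $y_k\to0$.

Since $\mathcal U$ has positive measure, [6, Theorem 4.6] is false as stated, and the nonsingularity of $M$ cannot be omitted from Theorem 3.2. There is no conflict with [7, Corollary 3.11], which assumes that the Jacobian at the equilibrium is nonsingular.

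The mechanism can be seen from the left eigenvector $w=[\,-8\ \ 4\ \ -2\ \ 1\,]$ for $\lambda=-2$, which satisfies $wA^3M=0$. For all $x_0\in\mathcal U$,

$$
wx_4=wA^3Mx_0-wA^2B+wAB+wB=0-4-12+16=0.
$$

Thus every trajectory starting in $\mathcal U$ lies in $\mathcal X$ at the entry step $k=4$, which is the situation that the hypothesis of Theorem 3.1 excludes.

## 5. Conclusions and Future Work

For asymptotically stable linear dynamics with a zero at 1 and saturated feedback, the self-excitation criterion of [6] follows from boundedness of the state together with (3), which rules out nonzero limits, and (4), which rules out the zero limit. If $\operatorname{spr}(A+\alpha BC)>1$, $A$ is nonsingular, and $\alpha G(0)\ne1$, then the output is bounded and nonconvergent for almost all initial conditions. When $\alpha G(0)=1$, the output may instead converge for an open set of initial conditions. A question not addressed here is which systems with singular $A$ or singular $A+\alpha BC$ have this behavior.
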